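\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX\dual[2]{\langle}{\rangle}{#1,#2}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{K\L{}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
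\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The Kurdyka--\L{}ojasiewicz inequality in $L^1$]
{The Kurdyka--\L{}ojasiewicz inequality in $L^1$ for subanalytic control problems with finitely many observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Kurdyka--\L{}ojasiewicz inequality in $L^1$ for control problems with bounded controls and subanalytic data whose objective depends on the control through finitely many integrals. Convex constraints on these integrals are allowed under Robinson's condition. Neither convexity of the problem, nor a second-order condition, nor regularity of a switching set is required. The same statement is false in $L^q$ for every $1<q<\infty$, even for polynomial data. For this problem class, it follows that the $L^1$-proximal gradient method of Wachsmuth and Walter has finite length from every starting point and converges strongly to a control satisfying Pontryagin's principle. This includes integer controls and $L^0$ costs. After a generic perturbation within a finite-dimensional family, there are only finitely many stationary points and every run converges linearly. The results apply, for instance, to the variational discretization of semilinear bang-bang problems with an analytic nonlinearity.

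\medskip\noindent Keywords: Kurdyka--\L{}ojasiewicz inequality, proximal gradient method, bang-bang control, o-minimal structures, strong metric subregularity.

\smallskip\noindent 2020 Mathematics Subject Classification: 49J52, 49K30, 49M05, 32B20, 03C64
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This paper is concerned with problems of the form
\begin{equation}\label{eq:P}
  \min_{u\in\Uad} J(u)\coloneqq f(u)+g(u),
  \qquad f(u)=F(A(u)),\qquad g(u)=G(u)+h(A(u)).
  \tag{$\mathcal P$}
\end{equation}
Here, $\Uad$ consists of the measurable functions on a bounded set $\Omega\subset\R^d$ with values $u(x)$ in given compact sets $K(x)\subset\R^n$, and
\[
  A(u)=\int_\Omega a(x,u(x))\dd x\in\R^m,
  \qquad
  G(u)=\int_\Omega \psi(x,u(x))\dd x .
\]
We call the components of $A(u)$ \emph{observations}. The function $F$ is smooth, and $h$ is convex and may encode constraints. None of $F$, $K(x)$ and $\psi(x,\cdot)$ has to be convex. Examples are linear systems with a nonlinear terminal cost, source identification from finitely many measurements, and PDE-constrained problems in which the state is discretized but the control is not.

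\citet{WW} extended the proximal gradient method to nonreflexive spaces. For linear $A$ and box constraints, their method reads
\begin{equation}\label{eq:introalg}
  u_{k+1}\in\argmin_{v\in\Uad}\Bigl[\int_\Omega \nabla f(u_k)\,(v-u_k)\dd x+\frac{L_k}{2}\norm{v-u_k}_{L^1(\Omega)}^2\Bigr].
\end{equation}
They prove linear convergence whenever a strong accumulation point satisfies a \L{}ojasiewicz inequality with exponent $1/2$, which they call the P\L{}K property. For bang-bang problems, they verify this property under a structural assumption on the zeros of the adjoint state and a second-order sufficient condition. Both hypotheses concern the unknown limit. They exclude singular arcs, degenerate switching and non-isolated solutions.

In finite dimensions, hypotheses on the limit can be avoided. Every function which is definable in an o-minimal structure satisfies the Kurdyka--\L{}ojasiewicz (\KL) inequality, so convergence of the iterates can be read off from the formulas that define the problem. We ask whether this principle has a counterpart for controls in function space. For \eqref{eq:P} it does, and the choice of the $L^1$-norm is essential. Our standing hypotheses are collected in Assumption~\ref{ass:main}. In short, $K$, $a$ and $\psi$ are bounded and subanalytic, $a$ is Lipschitz and $\psi$ is lower semicontinuous in the control, $F$ and $h$ are definable, $\nabla F$ is Lipschitz, and $h$ satisfies a constraint qualification. Under these hypotheses, we obtain three results.
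\begin{enumerate}
\item Let $\sigma_J$ denote the slope of $J$ with respect to the $L^1$-norm. For every $\bar r\in\R$, there are $\eta>0$ and a concave desingularizing function $\varphi$ with
\[
  \varphi'(\abs{J(u)-\bar r})\,\sigma_J(u)\ge1
  \qquad\forall u \text{ with } 0<\abs{J(u)-\bar r}<\eta ,
\]
and $J$ has finitely many critical values, see Theorem~\ref{thm:KL}. For each $1<q<\infty$, there is a polynomial problem for which this fails in $L^q$, see Example~\ref{ex:Lq}.
\item For every $u_0\in\dom J$, the iterates of the $L^1$-proximal gradient method satisfy
\[
  \sum_{k=0}^\infty\norm{u_{k+1}-u_k}_{L^1(\Omega)}<\infty .
\]
Their limit satisfies Pontryagin's principle. If $F$ is convex, it is a global minimizer, even if $K(x)$ or $\psi(x,\cdot)$ is nonconvex, see Theorem~\ref{thm:conv}. For a class of problems on an interval, we also obtain algebraic rates, see Proposition~\ref{prop:rates}.
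\item We embed \eqref{eq:P} in an explicit finite-dimensional family of perturbed problems. Outside a closed null set of parameters, there are finitely many stationary points, strong metric subregularity and the P\L{}K property hold at each of them, and the method converges linearly from every starting point, see Theorem~\ref{thm:generic}.
\end{enumerate}

The proof of (i) combines two observations. First, the observations and the cost of any almost stationary control are a convex combination of those of almost stationary controls from one finite-dimensional subanalytic family. Second, along a definable curve in this family, the value of the control at a point changes its direction of motion only boundedly often. Such a curve therefore has finite length in $L^1$. The curve $r\mapsto\chi_{(0,r)}$ shows that the second observation fails in $L^q$ for $q>1$.

Our results do not cover the undiscretized problem with distributed observation in \citet{WW}. There, an unconditional \KL{} inequality is false, see Example~\ref{ex:necessary}. For analytic nonlinearities, they do cover its finite element discretizations in which the control remains a function, see Corollary~\ref{cor:fem}.

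\subsection{Related work}
The finite-dimensional inequality is due to \citet{Loj}, \citet{Kur} and, for nonsmooth functions, \citet{BDLS}. Its use for descent methods was developed by \citet{AB} and \citet{ABS}, whose summation argument we use in Section~\ref{sec:conv}. The idea of deriving the inequality from the length of a curve of almost minimal slope goes back to \citet{Kur}, see also \citet{BDLM}. For convex problems in Euclidean space, finite length of proximal gradient sequences also follows from self-contractedness, with a constant depending on the dimension \citep{BD}.

In infinite dimensions, the classical approach of \citet{Simon} and \citet{Chill} reduces a smooth functional to the kernel of a Fredholm Hessian. Analyticity alone is not sufficient \citep{HJ}. Constrained versions are known for particular obstacle-type energies \citep{CSV}. The work closest to ours is \citet{WW}, from which we take the algorithm and the idea of measuring slopes in $L^1$. Our argument for (i) involves no Hessian. To the best of our knowledge, no \KL{} inequality for \eqref{eq:P} was known without assumptions on the stationary points. Rates for gradient projection in bang-bang control are derived from growth conditions by \citet{PV}. For nonconvex control costs and for binary controls, \citet{NW} and \citet{MHKLS} study the weak accumulation points of related descent methods.

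We rely on two further ideas from the literature. The lexicographic description of extreme points of set-valued integrals is due to \citet{Olech}. The tameness of parametric integrals \citep{CLR,CM} was applied to optimization in finitely many variables by \citet{BLP} and \citet{PCP}. Finally, result (iii) is modelled on the finite-dimensional theorem of \citet{DIL}.

\subsection{Outline}
Section~\ref{sec:notation} fixes the assumptions and lists the results that we quote. Section~\ref{sec:method} characterizes the slope and analyzes a single step of the method. The \KL{} inequality is proved in Section~\ref{sec:KL} and applied in Section~\ref{sec:conv}. Section~\ref{sec:generic} treats generic problems. Applications and counterexamples are given in Section~\ref{sec:appl}.

\section{Notation \& standing assumptions}\label{sec:notation}
We write $\abs{\cdot}$ and $\dual{\cdot}{\cdot}$ for the Euclidean norm and inner product, $e_i$ for the unit vectors, $\lambda^d$ for the Lebesgue measure, and $\norm{u}_1=\int_\Omega\abs{u}\dd x$. The letter $C$ denotes constants which may change from line to line.

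\emph{Subanalytic} always means globally subanalytic, i.e., definable in the o-minimal structure $\R_{\mathrm{an}}$. This class contains the semialgebraic sets and maps. It also contains the restriction to a bounded subanalytic set of any function which is analytic near the closure of that set. \emph{Definable} refers to the larger o-minimal structure $\R_{\mathrm{an},\exp}$, which also contains $\exp$ and $\log$. The following facts hold in each of the two classes, see \citet{vdD} and \citet{vdDM}.
\begin{enumerate}[label=\textbf{T\arabic*}]
\item\label{T1} The class consists of Borel sets and is closed under first-order definitions. If the fibers of a set in the class are nonempty, there is a map in the class which selects a point from each fiber.
\item\label{T2} Subsets of $\R$ in the class are finite unions of points and intervals. A real function of one variable is $C^1$ and monotone on each interval of a partition given by finitely many points. In a family of such functions, the number of points is uniformly bounded.
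\item\label{T3} A subset of $\R^N$ is null if and only if it has empty interior, if and only if its dimension is less than $N$. Closures and images do not increase the dimension. A subset of $\R^m\times\R^N$ whose fibers over $\R^m$ have dimension at most $j$ has dimension at most $m+j$. A map on a subset of $\R^N$ is $C^2$ on an open set in the class which omits only a null subset of its domain.
\end{enumerate}
The two classes are linked by the theorem of \citet{CLR}, see also \citet{CM}.
\begin{enumerate}[label=\textbf{T\arabic*},start=4]
\item\label{T4} If $w\colon\Pi\times\Omega\to\R$ is subanalytic and $w(\pi,\cdot)$ is integrable for each $\pi\in\Pi$, then $\pi\mapsto\int_\Omega w(\pi,x)\dd x$ is definable.
\end{enumerate}
We also use Lyapunov's convexity theorem in the following two forms, see \citet{Aum}.
\begin{enumerate}[label=\textbf{L\arabic*}]
\item\label{L1} For $w\in L^1(\Omega;\R^N)$ and $s\in[0,1]$, there is a measurable $E\subset\Omega$ with $\int_E w=s\int_\Omega w$.
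\item\label{L2} Let $\Gamma(x)\subset\R^N$, $x\in\Omega$, be nonempty, compact and uniformly bounded, with Borel graph. Then the set $\int\Gamma$ of integrals of measurable selections is compact and convex. It does not change if each $\Gamma(x)$ is replaced by its convex hull.
\end{enumerate}
Whenever we need a measurable selection, we obtain it by composing a map from \ref{T1} with measurable functions.

The next assumption is in force up to and including Section~\ref{sec:generic}.
\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The set $\Omega\subset\R^d$ is nonempty, open, bounded and subanalytic. The set $K\subset\Omega\times\R^n$ is bounded and subanalytic, and all fibers $K(x)$, $x\in\Omega$, are nonempty and compact.
\item\label{A2} The maps $a\colon K\to\R^m$ and $\psi\colon K\to\R$ are bounded and subanalytic. There is $\kappa\ge0$ such that, for all $x$, the map $a(x,\cdot)$ is $\kappa$-Lipschitz and $\psi(x,\cdot)$ is lower semicontinuous.
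\item\label{A3} The function $F$ is definable on an open convex set containing $Z\coloneqq A(\Uad)$. It is differentiable, and $\nabla F$ is Lipschitz with constant $L_F$.
\item\label{A4} The function $h\colon\R^m\to(-\infty,\infty]$ is definable, convex and lower semicontinuous, and $0\in\inte(\dom h-Z)$.
\end{enumerate}
\end{assumption}
Condition \ref{A4} holds for $h=0$. The set $Z$ is compact and convex by \ref{L2}. We extend $J$ by $+\infty$ to $L^1(\Omega;\R^n)$. Then $J$ is proper, bounded below and, by Fatou's lemma, lower semicontinuous. We abbreviate
\[
  L_f\coloneqq\kappa^2L_F,\qquad \hat a\coloneqq(a,\psi),\qquad \hat A\coloneqq(A,G),\qquad \hat y\coloneqq(y,1)\quad\text{for }y\in\R^m ,
\]
and define the Hamiltonian $H_y(x,v)\coloneqq\dual{\hat y}{\hat a(x,v)}$. The \emph{slope} of $J$ at $u\in\dom J$ is
\[
  \sigma_J(u)\coloneqq\limsup_{\norm{w-u}_1\to0}\frac{\max\{J(u)-J(w),0\}}{\norm{w-u}_1}.
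\]
We call $u$ \emph{stationary} if $\sigma_J(u)=0$, and then $J(u)$ is a \emph{critical value}. If $A$ is linear and $g$ is convex, then $\sigma_J(u)$ is at most the dual norm of any element of $\nabla f(u)+\partial g(u)$. Hence, our lower bounds on $\sigma_J$ also apply to the stationarity measures of \citet{WW}.

\section{A proximal gradient method in \texorpdfstring{$L^1$}{L1}}\label{sec:method}
Changing a control on a small set is a small perturbation in $L^1$. Therefore, local minimality in $L^1$ implies global minimality at almost every point. We need the following form of this classical principle.

\begin{lemma}\label{lem:pmp}
Let $w\in\Uad$, let $P$ be $C^1$ near $Z$, and let $\gamma\in C^1(\R)$. Suppose that $u\in\dom J$ is an $L^1$-local minimizer of
\[
  \Uad\ni v\mapsto P(A(v))+g(v)+\gamma(\norm{v-w}_1),
\]
and put $\alpha\coloneqq\gamma'(\norm{u-w}_1)$. Then there is $y\in\nabla P(A(u))+\partial h(A(u))$ such that, for a.e.\ $x$, the point $u(x)$ minimizes $H_y(x,\cdot)+\alpha\abs{\,\cdot-w(x)}$ over $K(x)$.
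\end{lemma}
\begin{proof}
Let $T(v)\coloneqq(A(v),G(v),\norm{v-w}_1)$. Given $v_0,v_1\in\Uad$ and $s\in[0,1]$, \ref{L1} provides a set $E$ such that $v_s\coloneqq\chi_Ev_1+\chi_{\Omega\setminus E}v_0$ satisfies
\[
  T(v_s)=(1-s)T(v_0)+sT(v_1),\qquad \norm{v_s-v_0}_1=s\norm{v_1-v_0}_1 .
\]
In particular, $T(\Uad)$ is convex. Take $v_0=u$, use the convexity of $h$ and let $s\searrow0$. This shows that $u$ minimizes $\Lambda+h\circ A$ over $\Uad$, where
\[
  \Lambda(v)\coloneqq\dual{\nabla P(A(u))}{A(v)}+G(v)+\alpha\norm{v-w}_1 .
\]
The function $b\mapsto\inf_{v\in\Uad}[\Lambda(v)+h(A(v)+b)]$ is convex and never equals $-\infty$. By \ref{A4}, it is finite near $0$, so it has a subgradient $\zeta$ at $0$. This means
\[
  \Lambda(v)+h(z)\ge\Lambda(u)+h(A(u))+\dual{\zeta}{z-A(v)}\qquad\forall v\in\Uad,\ z\in\R^m .
\]
The choice $v=u$ gives $\zeta\in\partial h(A(u))$. With $y\coloneqq\nabla P(A(u))+\zeta$, the choice $z=A(u)$ shows that $u$ minimizes $\int_\Omega [H_y(x,v(x))+\alpha\abs{v(x)-w(x)}]\dd x$ over $v\in\Uad$. The pointwise minima are attained and admit a measurable selection. Hence, $u$ attains them almost everywhere.
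\end{proof}

For $y\in\R^m$ and $\alpha\ge0$, we introduce the sets of almost minimizing values
\[
  M_{y,\alpha}(x)\coloneqq\bigl\{v\in K(x) : H_y(x,v)\le H_y(x,v')+\alpha\abs{v'-v}\ \ \forall v'\in K(x)\bigr\}.
\]
They form a subanalytic family. Let $U_{y,\alpha}$ be the set of $u\in\Uad$ with $u(x)\in M_{y,\alpha}(x)$ a.e. Integration of the defining inequality and the Lipschitz property of $a$ give, respectively,
\begin{gather}
  \dual{\hat y}{\hat A(u)-\hat A(w)}\le\alpha\norm{u-w}_1\qquad\forall u\in U_{y,\alpha},\ w\in\Uad,\label{eq:basic}\\
  U_{y,\alpha}\subset U_{y',\,\alpha+\kappa\abs{y-y'}}\qquad\forall y'\in\R^m.\label{eq:shift}
\end{gather}

\begin{proposition}\label{prop:slope}
For $u\in\dom J$, we have
\begin{equation}\label{eq:slope}
  \sigma_J(u)=\inf\bigl\{\alpha\ge0 : u\in U_{y,\alpha}\text{ for some }y\in\nabla F(A(u))+\partial h(A(u))\bigr\}.
\end{equation}
If $\sigma_J(u)<\infty$, then
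\begin{equation}\label{eq:lower}
  J(w)\ge J(u)-\sigma_J(u)\norm{w-u}_1-\frac{L_f}2\norm{w-u}_1^2\qquad\forall w\in\Uad .
\end{equation}
The point $u$ is stationary if and only if it satisfies Pontryagin's principle
\begin{equation}\label{eq:pontryagin}
  u(x)\in\argmin_{v\in K(x)}H_y(x,v)\ \text{ a.e.}\quad\text{for some }y\in\nabla F(A(u))+\partial h(A(u)).
\end{equation}
If $F$ is convex, every stationary point is a global minimizer.
\end{proposition}
\begin{proof}
Let $y$ and $\alpha$ be as in \eqref{eq:slope}. By \ref{A3}, the convexity of $h$ and \eqref{eq:basic},
\begin{equation}\label{eq:lower2}
  J(w)-J(u)\ge\dual{\hat y}{\hat A(w)-\hat A(u)}-\frac{L_f}{2}\norm{w-u}_1^2
  \ge-\alpha\norm{w-u}_1-\frac{L_f}{2}\norm{w-u}_1^2 .
\end{equation}
Thus $\sigma_J(u)\le\alpha$. Conversely, if $\alpha>\sigma_J(u)$, then $u$ is a local minimizer of $J+\alpha\norm{\cdot-u}_1$. Lemma~\ref{lem:pmp} with $P=F$ and $w=u$ yields $y$ as in \eqref{eq:slope}. This proves \eqref{eq:slope}, and \eqref{eq:lower} follows from \eqref{eq:lower2}.

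If $\sigma_J(u)=0$, then $u$ minimizes $J+\frac{L_f}2\norm{\cdot-u}_1^2$ by \eqref{eq:lower}, and Lemma~\ref{lem:pmp} gives \eqref{eq:pontryagin}. The converse follows from \eqref{eq:slope}. For convex $F$, the quadratic terms in \eqref{eq:lower2} can be omitted, which proves the last claim.
\end{proof}

For $u,v\in\Uad$ and $L>0$, let
\[
  \mathcal Q_L(v,u)\coloneqq f(u)+\dual{\nabla F(A(u))}{A(v)-A(u)}+g(v)+\frac L2\norm{v-u}_1^2 .
\]
For linear $A$ and convex $g$, the following is the method of \citet{WW}, including their stepsize rule. In particular, it contains \eqref{eq:introalg}.

\begin{algorithm}\label{alg}
Let $u_0\in\dom J$ and $0<L_a\le L_b<\infty$. For $k=0,1,\dots$, choose $L_k\in[L_a,L_b]$ and
\[
  u_{k+1}\in\argmin_{v\in\Uad}\mathcal Q_{L_k}(v,u_k)
  \quad\text{such that}\quad
  J(u_{k+1})\le\mathcal Q_{L_k}(u_{k+1},u_k).
\]
\end{algorithm}
The last inequality holds automatically if $L_k\ge L_f$. The subproblems may have many solutions, and our results hold for every choice. We write $\ell_k\coloneqq\norm{u_{k+1}-u_k}_1$. The next lemma shows that the two basic estimates of \citet{WW} do not depend on the convexity of $g$.

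\begin{lemma}\label{lem:descent}
The subproblems in Algorithm~\ref{alg} have solutions, and the iterates satisfy
\begin{equation}\label{eq:descent}
  J(u_k)-J(u_{k+1})\ge\frac{L_a}2\ell_k^2,
  \qquad
  \sigma_J(u_{k+1})\le(L_b+L_f)\,\ell_k .
\end{equation}
\end{lemma}
\begin{proof}
The sets
\[
  \Gamma(x)\coloneqq\{(a(x,v),t,\abs{v-u_k(x)}) : v\in K(x),\ \psi(x,v)\le t\le\sup\psi\}
\]
are compact. By \ref{L2}, the lower semicontinuous function $\dual{\nabla F(A(u_k))}{z}+h(z)+t+\frac{L_k}2\ell^2$ has a minimizer $(z,t,\ell)$ on $\int\Gamma$. A selection with this integral comes from some $v\in\Uad$ with $A(v)=z$, $G(v)\le t$ and $\norm{v-u_k}_1=\ell$. This $v$ solves the subproblem.

Now apply Lemma~\ref{lem:pmp} to the subproblem. We get $\zeta\in\partial h(A(u_{k+1}))$ such that, with $y\coloneqq\nabla F(A(u_k))+\zeta$ and $\alpha\coloneqq L_k\ell_k$,
\begin{equation}\label{eq:pointwise}
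  H_y(x,u_{k+1}(x))+\alpha\abs{u_{k+1}(x)-u_k(x)}\le H_y(x,v)+\alpha\abs{v-u_k(x)}
\end{equation}
for a.e.\ $x$ and all $v\in K(x)$. Insert $v=u_k(x)$, integrate, and use the subgradient inequality for $\zeta$. The result is
\[
  \dual{\nabla F(A(u_k))}{A(u_{k+1})-A(u_k)}+g(u_{k+1})-g(u_k)\le-L_k\ell_k^2 .
\]
Hence $\mathcal Q_{L_k}(u_{k+1},u_k)\le J(u_k)-\frac{L_k}2\ell_k^2$, which gives the first estimate.

By the triangle inequality, \eqref{eq:pointwise} implies $u_{k+1}\in U_{y,\alpha}$. The vector $y'\coloneqq\nabla F(A(u_{k+1}))+\zeta$ satisfies $\kappa\abs{y-y'}\le L_f\ell_k$. The second estimate follows from \eqref{eq:shift} and \eqref{eq:slope}.
\end{proof}

\section{The Kurdyka--\L{}ojasiewicz property}\label{sec:KL}
The sets $U_{y,\alpha}$ are in general infinite-dimensional and not compact in $L^1$. We first show that their images under $\hat A$ are generated by a finite-dimensional family. Write $\pi=(y,\alpha)\in\Pi\coloneqq\R^m\times[0,\infty)$ and $N\coloneqq m+1$, and let $O(N)$ be the orthogonal group.

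\begin{lemma}\label{lem:normalform}
There is a subanalytic map $(\pi,W,x)\mapsto v_{\pi,W}(x)\in M_\pi(x)$ on $\Pi\times O(N)\times\Omega$ with the following property. For all $\pi\in\Pi$ and $u\in U_\pi$, there are $W_0,\dots,W_N\in O(N)$ and weights $\mu_i\ge0$ with $\sum_i\mu_i=1$ such that
\[
  \hat A(u)=\sum_{i=0}^N\mu_i\,\hat A(v_{\pi,W_i}).
\]
The map $(\pi,W)\mapsto\hat A(v_{\pi,W})$ is definable.
\end{lemma}
\begin{proof}
The set $M_\pi(x)$ contains the minimizers of $H_y(x,\cdot)$, and it is compact by lower semicontinuity. On this set, $H_y(x,\cdot)$ is $\alpha$-Lipschitz. Hence $\hat a(x,\cdot)$ is continuous on it, and $\Gamma_\pi(x)\coloneqq\hat a(x,M_\pi(x))$ is compact. By \ref{L2}, the set $Z_\pi\coloneqq\hat A(U_\pi)=\int\Gamma_\pi$ is compact and convex.

By compactness, $W\hat a(x,\cdot)$ attains a maximum on $M_\pi(x)$ with respect to the lexicographic order of $\R^N$. Using \ref{T1}, we select a maximizer $v_{\pi,W}(x)$ subanalytically. An integrable function which is lexicographically nonnegative a.e.\ has a lexicographically nonnegative integral. Indeed, its first component either has a positive integral or vanishes a.e., and in the latter case we pass to the next component. Consequently, $W\hat A(v_{\pi,W})$ is the lexicographic maximum of $WZ_\pi$.

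Let $\hat z$ be an extreme point of $Z^0\coloneqq Z_\pi$. We construct orthonormal vectors $w_1,\dots,w_N$ and convex sets $Z^j\subset\hat z+\{w_1,\dots,w_j\}^\perp$ containing $\hat z$. Since $\hat z$ is extreme in $Z^{j-1}$, it is not an interior point relative to $\hat z+\{w_1,\dots,w_{j-1}\}^\perp$. Thus, there is a unit vector $w_j\perp w_1,\dots,w_{j-1}$ such that $\hat z$ maximizes $\dual{w_j}{\cdot}$ over $Z^{j-1}$. Let $Z^j$ be the set of all maximizers. If $W$ has the rows $w_j$, then $W\hat z$ is the lexicographic maximum of $WZ_\pi$, so that $\hat z=\hat A(v_{\pi,W})$.

Every point of $Z_\pi$ is a convex combination of $N+1$ extreme points, which proves the representation. The last claim is \ref{T4}.
\end{proof}

The next lemma has no counterpart in $L^q$ for $q>1$.

\begin{lemma}\label{lem:length}
Let $I\subset\R$ be an interval and let $v\colon I\times\Omega\to\R^n$ be definable and bounded. Then the curve $r\mapsto v(r,\cdot)$ has finite length in $L^1(\Omega;\R^n)$.
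\end{lemma}
\begin{proof}
By \ref{T2}, each component of $v(\cdot,x)$ is piecewise monotone, with a number of pieces that is bounded independently of $x$. Hence, the total variation of $v(\cdot,x)$ is bounded by a constant $C$ independent of $x$. For $r_0<\dots<r_j$ in $I$, we get
\[
  \sum_{i=1}^j\norm{v(r_i,\cdot)-v(r_{i-1},\cdot)}_1
  =\int_\Omega\sum_{i=1}^j\abs{v(r_i,x)-v(r_{i-1},x)}\dd x\le C\lambda^d(\Omega).\qedhere
\]
\end{proof}

Let $\mathcal D$ be the set of tuples $(r,y,\alpha,z,t,(\mu_i)_i,(W_i)_i)$, where $(y,\alpha)\in\Pi$, the $\mu_i$ are convex weights and $W_i\in O(N)$, such that
\begin{equation}\label{eq:D}
  (z,t)=\sum_{i=0}^N\mu_i\,\hat A(v_{(y,\alpha),W_i}),
  \qquad r=F(z)+h(z)+t,
  \qquad y\in\nabla F(z)+\partial h(z).
\end{equation}
By Lemma~\ref{lem:normalform}, this is a definable subset of a finite-dimensional space. Let $S(r)\in[0,\infty]$ be the infimum of $\alpha$ over all tuples in $\mathcal D$ with first entry $r$. The function $S$ is definable. By \eqref{eq:slope} and Lemma~\ref{lem:normalform},
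\begin{equation}\label{eq:S}
  S(J(u))\le\sigma_J(u)\qquad\forall u\in\dom J .
\end{equation}
The key point is that $S$ cannot be too small.

\begin{lemma}\label{lem:integrable}
Let $I$ be a bounded open interval and let $\beta\colon I\to(0,\infty)$ be definable with $S<\beta$ on $I$. Then $\int_I\beta(r)^{-1}\dd r<\infty$.
\end{lemma}
\begin{proof}
By \ref{T1}, we can choose tuples in $\mathcal D$ which depend definably on their first entry $r\in I$ and satisfy $\alpha(r)<\beta(r)$. Put
\[
  w_i(r)\coloneqq v_{(y(r),\alpha(r)),W_i(r)}\in U_{y(r),\alpha(r)},\qquad B_i(r)\coloneqq\hat A(w_i(r)).
\]
The maps $B_i$ and $(r,x)\mapsto w_i(r)(x)$ are definable. Let $V_i(r)$ be the $L^1$-length of $w_i$ on $I\cap(-\infty,r]$. By Lemma~\ref{lem:length}, $V_i$ is nondecreasing and bounded. For almost every $r$, the functions $\mu_i$, $B_i$ and $V_i$, and hence also $z$ and $t$, are differentiable at $r$. Fix such an $r$.

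Let $\zeta\coloneqq y(r)-\nabla F(z(r))\in\partial h(z(r))$. The function
\[
  \rho\mapsto h(z(\rho))-\dual{\zeta}{z(\rho)}=\rho-F(z(\rho))-t(\rho)-\dual{\zeta}{z(\rho)}
\]
is minimal at $\rho=r$, so its derivative vanishes there. Together with $\sum_i\mu_i'=0$, this yields
\begin{equation}\label{eq:chain}
  1=\dual{y}{z'}+t'=\sum_{i=0}^N\mu_i'\,\dual{\hat y}{B_i-B_0}+\sum_{i=0}^N\mu_i\,\dual{\hat y}{B_i'}
\end{equation}
at $r$. Let $D$ be the $L^1$-diameter of $\Uad$. Both $w_i(r)$ and $w_0(r)$ belong to $U_{y(r),\alpha(r)}$, so \eqref{eq:basic} gives $\abs{\dual{\hat y}{B_i-B_0}}\le\alpha D$. For small $\delta>0$, it also gives
\[
  \dual{\hat y(r)}{B_i(r)-B_i(r-\delta)}\le\alpha(r)\norm{w_i(r)-w_i(r-\delta)}_1\le\alpha(r)\bigl(V_i(r)-V_i(r-\delta)\bigr).
\]
Hence $\dual{\hat y}{B_i'}\le\alpha V_i'$. Inserting both bounds into \eqref{eq:chain} and using $\alpha<\beta$, we obtain
\[
  \frac1{\beta}\le\sum_{i=0}^N\bigl(D\abs{\mu_i'}+V_i'\bigr)\qquad\text{a.e.\ on }I .
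\]
The right-hand side is integrable, since the $\mu_i$ and $V_i$ are bounded and piecewise monotone.
\end{proof}

We call $\varphi\colon[0,\eta)\to[0,\infty)$ \emph{desingularizing} if it is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ on $(0,\eta)$ with $\varphi'>0$. The following is our main result.

\begin{theorem}\label{thm:KL}
Let Assumption~\ref{ass:main} hold. Then $J$ has finitely many critical values. For every $\bar r\in\R$, there are $\eta>0$ and a desingularizing function $\varphi$ such that
\begin{equation}\label{eq:KL}
  \varphi'(\abs{J(u)-\bar r})\,\sigma_J(u)\ge1
  \qquad\forall u\in\Uad\text{ with }0<\abs{J(u)-\bar r}<\eta .
\end{equation}
\end{theorem}
\begin{proof}
If $S$ vanished on an interval $(r_0,r_1)$, then $\beta(r)=r-r_0$ would contradict Lemma~\ref{lem:integrable}. By \ref{T2}, the zero set of $S$ is therefore finite. It contains all critical values by \eqref{eq:S}.

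Let $\tilde S\coloneqq\min\{S,1\}$. By \ref{T2}, we can choose $\eta>0$ such that, on each of the intervals $(\bar r-\eta,\bar r)$ and $(\bar r,\bar r+\eta)$, either $S\ge1$ or $0<S<1$. Then $1/\tilde S$ is integrable on both intervals. In the second case, this follows from Lemma~\ref{lem:integrable} with $\beta=2S$. Thus,
\[
  \omega(t)\coloneqq\frac1{\tilde S(\bar r-t)}+\frac1{\tilde S(\bar r+t)}+\frac1{\sqrt t},\qquad t\in(0,\eta),
\]
is definable and integrable, and it tends to infinity as $t\searrow0$. After decreasing $\eta$, it is continuous and nonincreasing by \ref{T2}. The function $\varphi(t)\coloneqq\int_0^t\omega$ is desingularizing, and \eqref{eq:KL} follows from \eqref{eq:S}.
\end{proof}

Inequality \eqref{eq:KL} is not restricted to a neighborhood of a point. This matters below, since we do not know in advance that the iterates have a strong accumulation point.

\section{Convergence results without structural assumptions}\label{sec:conv}

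\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass:main} hold and let $(u_k)_k$ be generated by Algorithm~\ref{alg}. Then $\sum_k\norm{u_{k+1}-u_k}_1<\infty$. The sequence converges a.e.\ and in every $L^q$, $1\le q<\infty$, to some $\bar u\in\dom J$ which satisfies \eqref{eq:pontryagin}, and $J(u_k)\to J(\bar u)$. If $F$ is convex, then $\bar u$ is a global minimizer of \eqref{eq:P}.
\end{theorem}
\begin{proof}
By \eqref{eq:descent}, the values $J(u_k)$ decrease to some $\bar r\in\R$. Put $r_k\coloneqq J(u_k)-\bar r$. If $r_k=0$ for some $k$, then $\ell_j=0$ for all $j\ge k$. Otherwise, \eqref{eq:KL} applies to $u_k$ for all large $k$. Together with \eqref{eq:descent} and the concavity of $\varphi$, it gives $\ell_{k-1}>0$ and
\[
  \varphi(r_k)-\varphi(r_{k+1})\ge\varphi'(r_k)(r_k-r_{k+1})\ge\frac{\ell_k^2}{C_0\,\ell_{k-1}},
  \qquad C_0\coloneqq\frac{2(L_b+L_f)}{L_a}.
\]
The inequality between the geometric and arithmetic means yields $2\ell_k\le\ell_{k-1}+C_0(\varphi(r_k)-\varphi(r_{k+1}))$. Summation shows
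\begin{equation}\label{eq:tail}
  \sum_{j\ge k}\ell_j\le\ell_{k-1}+C_0\,\varphi(r_k)\qquad\text{for all large }k .
\end{equation}
In both cases, $\sum_k\abs{u_{k+1}-u_k}$ is integrable. Hence $(u_k)_k$ converges a.e.\ to some $\bar u\in\Uad$. Since $K$ is bounded, it also converges in $L^q$ for $q<\infty$.

We have $\sigma_J(u_k)\to0$ by \eqref{eq:descent}. Passing to the limit in \eqref{eq:lower} gives
\[
  J(w)\ge\bar r-\frac{L_f}2\norm{w-\bar u}_1^2\qquad\forall w\in\Uad .
\]
In particular, $J(\bar u)\ge\bar r$, and equality holds by lower semicontinuity. The same inequality now shows $\sigma_J(\bar u)=0$. The remaining claims follow from Proposition~\ref{prop:slope}.
\end{proof}

In general, $\varphi$ in \eqref{eq:KL} cannot be taken to be a power, see Example~\ref{ex:flat}. This is possible for the following class of problems on an interval.

\begin{proposition}\label{prop:rates}
In addition to Assumption~\ref{ass:main}, let $F$ and $h$ be subanalytic, $\Omega=(0,T)$ and $K(x)=K_0$ for all $x$. Let $\hat a(\cdot,v)$ extend analytically to a neighborhood of $[0,T]$ for every $v\in K_0$. Suppose that either $K_0$ is finite, or $K_0\subset\R$ is an interval and $\hat a(x,\cdot)$ is affine. Then \eqref{eq:KL} holds with $\varphi(t)=Ct^{1-\theta}$ for some $\theta\in(1/2,1)$. With the exponent $\theta$ belonging to $\bar r=J(\bar u)$, the iterates in Theorem~\ref{thm:conv} satisfy
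\[
  J(u_k)-J(\bar u)=O\bigl(k^{-1/(2\theta-1)}\bigr),\qquad
  \norm{u_k-\bar u}_1=O\bigl(k^{-(1-\theta)/(2\theta-1)}\bigr).
\]
\end{proposition}
\begin{proof}
If $K_0$ is an interval, then $M_\pi(x)$ is $K_0$ or one of its endpoints, and the lexicographic maxima in Lemma~\ref{lem:normalform} are attained at endpoints. In both cases, we may therefore select $v_{\pi,W}$ with values in a fixed finite set. It is then piecewise constant, with a bounded number of breakpoints which depend subanalytically on $(\pi,W)$. The antiderivatives of $\hat a(\cdot,v)$ are analytic near $[0,T]$. Hence $\hat A(v_{\pi,W})$ is subanalytic, and so are $\mathcal D$, $S$ and the function $\omega$ from the proof of Theorem~\ref{thm:KL}. By the Puiseux expansion of subanalytic functions, $\omega(t)$ is asymptotic to a multiple of a power of $t$ as $t\searrow0$. Since $\omega$ is integrable, $\omega(t)\le Ct^{-\theta}$ near $0$ for some $\theta\in(1/2,1)$.

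For the rates, we may assume $r_k>0$ for all $k$. Then \eqref{eq:KL} and \eqref{eq:descent} give $r_{k+1}^{2\theta}\le C(r_k-r_{k+1})$ for large $k$. If $r_{k+1}\ge r_k/2$, then
\[
  r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)4^{-\theta}/C .
\]
Otherwise, the left-hand side is at least $(2^{2\theta-1}-1)r_0^{1-2\theta}$. Summation proves the first rate. The second follows from \eqref{eq:tail} and $\ell_{k-1}^2\le 2r_{k-1}/L_a$.
\end{proof}

\section{Generic stability and linear rates}\label{sec:generic}
Let $\mathcal X$ be the space of polynomial maps $\R^d\to\R^n$ of degree at most $m$. For $\nu=(c,b,\xi)\in\R^m\times\R^m\times\mathcal X$, we consider
\[
  J_\nu(u)\coloneqq F(A(u))+\dual{c}{A(u)}+h(A(u)+b)+G(u)+\int_\Omega\dual{\xi(x)}{u(x)}\dd x .
\]
This problem satisfies Assumption~\ref{ass:main} whenever $b$ lies in the open neighborhood $\mathcal B\coloneqq\inte(\dom h-Z)$ of the origin. For $h=0$, the parameter $b$ plays no role. The Hamiltonian of $J_\nu$ is
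\[
  H_{y,\xi}(x,v)\coloneqq H_y(x,v)+\dual{\xi(x)}{v},
\]
and we write $U^\xi_{y,\alpha}$ for the corresponding sets of controls. The function
\[
  \Phi(y,\xi)\coloneqq\int_\Omega\min_{v\in K(x)}H_{y,\xi}(x,v)\dd x
\]
is definable by \ref{T4}. Let $\mathcal O$ be the set of pairs $(y,\xi)$ for which the minimizer of $H_{y,\xi}(x,\cdot)$ is unique for a.e.\ $x$. We denote this minimizer by $u_{y,\xi}(x)$. By \ref{T1} and \ref{T3}, the set $\mathcal O$ is subanalytic. By \ref{T4}, the map $z(y,\xi)\coloneqq A(u_{y,\xi})$ is definable on $\mathcal O$.

Compactness of $K(x)$, lower semicontinuity and uniqueness of the minimizer show that, for $(y,\xi)\in\mathcal O$,
\begin{equation}\label{eq:closed}
  w_j\in U^\xi_{y,\alpha_j},\quad\alpha_j\to0
  \qquad\Longrightarrow\qquad
  w_j\to u_{y,\xi}\ \text{ a.e.\ and in }L^1 .
\end{equation}
We first show that a generic $\xi$ removes singular arcs for all $y$ at once.

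\begin{lemma}\label{lem:normal}
The subanalytic set $\mathcal N_1\coloneqq\{\xi\in\mathcal X:(y,\xi)\notin\mathcal O\text{ for some }y\}$ is null.
\end{lemma}
\begin{proof}
Let $\Sigma(x,y)$ be the set of $\tau\in\R^n$ for which $H_y(x,\cdot)+\dual{\tau}{\cdot}$ has more than one minimizer on $K(x)$. The minimal value is a concave function of $\tau$, and each minimizer is a supergradient. Hence $\Sigma(x,y)$ is null, and its dimension is at most $n-1$.

Fix distinct points $x_0,\dots,x_m\in\Omega$. The linear map $\mathcal X\ni\xi\mapsto(\xi(x_0),\dots,\xi(x_m))$ is onto. Therefore, the fibers over $y$ of the subanalytic set
\[
  \{(y,\xi):\xi(x_j)\in\Sigma(x_j,y)\text{ for }j=0,\dots,m\}
\]
have dimension at most $\dim\mathcal X-m-1$. By \ref{T3}, the projection of this set to $\mathcal X$ is null. If $(y,\xi)\notin\mathcal O$, then $\xi(x)\in\Sigma(x,y)$ on a nonempty open set, and so at $m+1$ distinct rational points. Thus $\mathcal N_1$ is covered by countably many such projections.
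\end{proof}

Next, smoothness of the finite-dimensional function $\Phi$ implies an error bound in $L^1$. It replaces the usual structural assumption on the adjoint state.

\begin{lemma}\label{lem:growth}
Let $\xi\notin\mathcal N_1$ and let $\Phi$ be $C^2$ near $(\bar y,\xi)$. Then there is $C$ such that, for all $y$ near $\bar y$ and all small $\alpha>0$,
\[
  \norm{u-u_{y,\xi}}_1\le C\alpha\qquad\forall u\in U^\xi_{y,\alpha}.
\]
\end{lemma}
\begin{proof}
Fix $x$ outside a null set and write $v=u(x)$, $\bar v=u_{y,\xi}(x)$ and
\[
  \phi_x(\tau)\coloneqq\min_{v'\in K(x)}\bigl[H_{y,\xi}(x,v')+\dual{\tau}{v'}\bigr].
\]
Testing with $v'=\bar v$ and $v'=v$, and using $H_{y,\xi}(x,v)\le\phi_x(0)+\alpha\abs{v-\bar v}$, we find
\[
  \phi_x(0)+\dual{\tau}{\bar v}-\phi_x(\tau)\ge\max\bigl\{0,\ \dual{\tau}{\bar v-v}-\alpha\abs{v-\bar v}\bigr\}.
\]
Let $\tau_i\coloneqq2\sqrt n\,\alpha e_i$. For at least one of the $2n$ vectors $\tau=\pm\tau_i$, the right-hand side is at least $\alpha\abs{v-\bar v}$. We sum over these vectors and integrate over $\Omega$. Regarding $\tau_i$ as a constant polynomial, we get
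\[
  \alpha\norm{u-u_{y,\xi}}_1\le\sum_{i=1}^n\bigl[2\Phi(y,\xi)-\Phi(y,\xi+\tau_i)-\Phi(y,\xi-\tau_i)\bigr]\le C\alpha^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:generic}
Let Assumption~\ref{ass:main} hold. There is a closed null set $\mathcal N\subset\R^m\times\R^m\times\mathcal X$ such that the following holds for every $\nu=(c,b,\xi)\notin\mathcal N$ with $b\in\mathcal B$.
\begin{enumerate}
\item The set $\mathcal S$ of stationary points of $J_\nu$ is nonempty and finite.
\item There is $C>0$ such that, for every $u\in\dom J_\nu$ and every $L^1$-nearest point $\bar u\in\mathcal S$,
\[
  \norm{u-\bar u}_1\le C\sigma_{J_\nu}(u),\qquad\abs{J_\nu(u)-J_\nu(\bar u)}\le C\sigma_{J_\nu}(u)^2 .
\]
\item For every run of Algorithm~\ref{alg} applied to $J_\nu$, there are $\bar u\in\mathcal S$, $C>0$ and $\varrho\in(0,1)$ such that, for all $k$,
\[
  \norm{u_k-\bar u}_1\le C\varrho^k,\qquad J_\nu(u_k)-J_\nu(\bar u)\le C\varrho^{2k}.
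\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: The exceptional set.}
Let $P_h$ be the Euclidean proximal map of $h$. It is definable and continuous, and $\zeta\in\partial h(z')$ is equivalent to $z'=P_h(z'+\zeta)$. For $(y,\xi)\in\mathcal O$ and $s\in\R^m$, put
\[
  \Theta(y,s,\xi)\coloneqq\bigl(y-\nabla F(z(y,\xi))-s+P_h(s),\ P_h(s)-z(y,\xi),\ \xi\bigr).
\]
This is a definable map between spaces of equal dimension. By \ref{T3}, both $\Theta$ and $(y,s,\xi)\mapsto\Phi(y,\xi)$ are $C^2$ on an open definable set $\mathcal V\subset\dom\Theta$ for which $\dom\Theta\setminus\mathcal V$ is null. Let $\mathcal N_2$ be the union of $\Theta(\dom\Theta\setminus\mathcal V)$ and the set of critical values of $\Theta|_{\mathcal V}$. It is definable, and it is null by \ref{T3} and Sard's theorem. Let $\mathcal N$ be the closure of $\mathcal N_2\cup(\R^{2m}\times\mathcal N_1)$. This set is null by Lemma~\ref{lem:normal} and \ref{T3}.

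Fix $\nu\notin\mathcal N$ with $b\in\mathcal B$. The map $\Theta(\cdot,\cdot,\xi)$ is defined on all of $\R^{2m}$, and it is continuous by \eqref{eq:shift} and \eqref{eq:closed}. Near each point of $\Theta^{-1}(\nu)$, the map $\Theta$ is a diffeomorphism and $\Phi$ is $C^2$. By \eqref{eq:pontryagin},
\begin{equation}\label{eq:fiber}
  \mathcal S=\{u_{y,\xi}:\Theta(y,s,\xi)=\nu\text{ for some }s\}.
\end{equation}

\emph{Step 2: Bounded multipliers.}
Call $(u,y,\alpha)$ admissible if $u\in U^\xi_{y,\alpha}$ and
\[
  \zeta\coloneqq y-\nabla F(A(u))-c\in\partial h(A(u)+b).
\]
For such a triple, put $s\coloneqq A(u)+b+\zeta$. Then $P_h(s)=A(u)+b$, and thus
\begin{equation}\label{eq:residual}
  \Theta(y,s,\xi)-\nu=\bigl(\nabla F(A(u))-\nabla F(z(y,\xi)),\ A(u)-z(y,\xi),\ 0\bigr).
\end{equation}
We claim that $(y,s)$ is bounded over all admissible triples with $\alpha\le1$. Any $b'\in\mathcal B$ can be written as $b'=z'-A(w)$ with $z'\in\dom h$ and $w\in\Uad$. Then
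\[
  \dual{\zeta}{b'-b}=\dual{\zeta}{z'-A(u)-b}+\dual{\zeta}{A(u)-A(w)}\le h(z')-\min_{Z+b}h+C ,
\]
where the second term is bounded by \eqref{eq:basic} for the perturbed problem. Taking $b'=b\pm\delta e_i$ with a small $\delta>0$ bounds $\zeta$ and proves the claim.

Each point of $\Theta^{-1}(\nu)$ comes from the admissible triple $(u_{y,\xi},y,0)$. Hence $\Theta^{-1}(\nu)$ is bounded. It is also closed and discrete, so $\mathcal S$ is finite by \eqref{eq:fiber}. Theorem~\ref{thm:conv} shows $\mathcal S\ne\emptyset$. This proves (i).

\emph{Step 3: The error bounds.}
Suppose that the first estimate in (ii) fails for every $C$. By \eqref{eq:slope}, there are admissible triples $(w_j,y_j,\alpha_j)$ with $\alpha_j>0$ and $\dist(w_j,\mathcal S)/\alpha_j\to\infty$, where the distance is taken in $L^1$. Since $\Uad$ is bounded, $\alpha_j\to0$. By Step~2, we may assume $(y_j,s_j)\to(\bar y,\bar s)$. Put $\bar w\coloneqq u_{\bar y,\xi}$. By \eqref{eq:shift},
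\begin{equation}\label{eq:beta}
  w_j\in U^\xi_{\bar y,\beta_j},\qquad\beta_j\coloneqq\alpha_j+\kappa\abs{y_j-\bar y}.
\end{equation}
Thus $w_j\to\bar w$ by \eqref{eq:closed}. Passing to the limit in \eqref{eq:residual} gives $\Theta(\bar y,\bar s,\xi)=\nu$. Consequently, $\bar w\in\mathcal S$ and Lemma~\ref{lem:growth} applies at $\bar y$. For large $j$, the inverse function theorem, \eqref{eq:residual} and Lemma~\ref{lem:growth} yield
\[
  \abs{y_j-\bar y}\le C\abs{\Theta(y_j,s_j,\xi)-\nu}\le C\norm{w_j-u_{y_j,\xi}}_1\le C\alpha_j .
\]
Applying Lemma~\ref{lem:growth} to \eqref{eq:beta} now gives $\norm{w_j-\bar w}_1\le C\beta_j\le C\alpha_j$, a contradiction.

For the second estimate, let $\sigma_{J_\nu}(u)<\infty$ and $\delta\coloneqq\norm{u-\bar u}_1$. Inequality \eqref{eq:lower} at $\bar u$ and at $u$ shows
\[
  -\frac{L_f}2\delta^2\le J_\nu(u)-J_\nu(\bar u)\le\sigma_{J_\nu}(u)\,\delta+\frac{L_f}2\delta^2 .
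\]
Inserting the first estimate completes the proof of (ii).

\emph{Step 4: Linear convergence.}
By Theorem~\ref{thm:conv}, the iterates converge to some $\bar u\in\mathcal S$, which is the nearest stationary point to $u_k$ for large $k$. With $r_k\coloneqq J_\nu(u_k)-J_\nu(\bar u)\ge0$, part (ii) and \eqref{eq:descent} give
\[
  r_{k+1}+\norm{u_{k+1}-\bar u}_1^2\le C\ell_k^2\le C_1(r_k-r_{k+1})
\]
for large $k$. Hence $r_{k+1}\le\varrho^2r_k$ with $\varrho^2=C_1/(1+C_1)$, and (iii) follows.
\end{proof}

Since $\mathcal S$ is finite, part (ii) gives strong metric subregularity and the P\L{}K property in a neighborhood of every stationary point, including saddle points.

\section{Applications to bang-bang and integer control}\label{sec:appl}

\subsection{Verification of the assumptions}
We begin with the model problem of \citet{WW} in the variational discretization of \citet{DH}. Let $\Omega$ be a bounded polyhedral Lipschitz domain. Let $V\subset H_0^1(\Omega)$ be a finite element space with a basis $\phi_1,\dots,\phi_m$ which is piecewise polynomial on a simplicial mesh. Let $\vartheta\colon\R\to\R$ be real analytic and nondecreasing, $y_d\in L^2(\Omega)$ and $u_a<u_b$. Consider
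\begin{equation}\label{eq:fem}
  \min_{u_a\le u\le u_b}\frac12\norm{y_u-y_d}_{L^2(\Omega)}^2,
\end{equation}
where $u$ ranges over measurable functions and $y_u\in V$ solves
\[
  \int_\Omega\bigl[\dual{\nabla y_u}{\nabla\phi}+\vartheta(y_u)\phi\bigr]\dd x=\int_\Omega u\phi\dd x\qquad\forall\phi\in V .
\]

\begin{corollary}\label{cor:fem}
Problem \eqref{eq:fem} satisfies Assumption~\ref{ass:main}. Hence, every run of Algorithm~\ref{alg} has finite length in $L^1$ and converges to a stationary point. If $u_0$ takes only the values $u_a$ and $u_b$, the iterates can be chosen with the same property, and the limit is then bang-bang.
\end{corollary}
\begin{proof}
Take $K(x)=[u_a,u_b]$, $a(x,v)=(\phi_i(x)v)_i$, $\psi=0$ and $h=0$. These data are semialgebraic. In coordinates, the state equation says that the gradient of a strongly convex analytic function on $\R^m$ equals $A(u)$. By the analytic inverse function theorem, $y_u$ is an analytic function of $A(u)$. Thus $F$ is analytic on $\R^m$, and its restriction to a large ball satisfies \ref{A3}.

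If $u_k$ is bang-bang, then $v\mapsto(a(x,v),\abs{v-u_k(x)})$ is affine on $[u_a,u_b]$. By \ref{L2}, every control has a bang-bang counterpart with the same observations and the same distance to $u_k$. Hence the subproblem has a bang-bang solution. The bang-bang property passes to the limit by convergence a.e.
\end{proof}

The same proof applies to Neumann conditions if the equation contains a positive linear term of order zero. No condition on the zero set of the adjoint state is needed in either case.

Linear state equations with finitely many observations need not be discretized. Let $\Omega$ be open and subanalytic with closure in a bounded domain $\Omega'$, and let $y_u\in H_0^1(\Omega')$ solve $-\Delta y_u=\chi_\Omega u$. Suppose that we observe $\int y_u\rho_i\dd x$ for sensors $\rho_1,\dots,\rho_m\in L^2(\Omega')$ which vanish near $\overline\Omega$. These observations equal $\int_\Omega a_iu\dd x$, where $a_i\in H_0^1(\Omega')$ solves $-\Delta a_i=\rho_i$. Each $a_i$ is harmonic near $\overline\Omega$ and hence subanalytic on $\Omega$. Similarly, the terminal state of a linear time-invariant system is given by finitely many integrals of the control against analytic kernels. For a scalar box-constrained control and an analytic terminal cost, Proposition~\ref{prop:rates} applies.

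In all these examples, Assumption~\ref{ass:main} remains valid if the box is replaced by a finite set, or if we add $\psi(x,v)=\abs v$ or the $L^0$ cost $\psi(x,v)=\chi_{\{v\ne0\}}$. A volume constraint $\int_\Omega u\dd x=\mathfrak m$ is modelled by one more observation and an indicator function $h$. It satisfies \ref{A4} if $\mathfrak m$ lies strictly between the extreme attainable values.

\subsection{Some negative results}
The first example shows that $L^1$ cannot be replaced by $L^q$, $1<q<\infty$. For $q=2$, a cubic $F$ suffices.

\begin{example}\label{ex:Lq}
Let $q'=q/(q-1)$ and fix an integer $j\ge q'+1$. On $\Omega=(0,1)$ with $0\le u\le1$, consider
\[
  J(u)=z_2-\frac{z_1^2}2+\frac{z_1^j}j,\qquad z_1=\int_0^1u\dd x,\quad z_2=\int_0^1xu\dd x .
\]
Since $z_2\ge z_1^2/2$, the unique minimizer is $\bar u=0$. The controls $u_\tau=\chi_{(0,\tau)}$ tend to $\bar u$ in $L^q$ as $\tau\searrow0$, and $J(u_\tau)=\tau^j/j$. The gradient at $u_\tau$ is $p(x)=x-\tau+\tau^{j-1}$. For $w\in\Uad$, we have $p\,(u_\tau-w)\le0$ outside $E=(\tau-\tau^{j-1},\tau)$. Hence, the slope at $u_\tau$ with respect to the $L^q$-norm is at most
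\[
  \norm{p}_{L^{q'}(E)}\le\tau^{(j-1)(1+1/q')}\le\tau^{j}.
\]
A \KL{} inequality in any $L^q$-neighborhood of $\bar u$ would give $\varphi'(r)\ge1/(jr)$ for all small $r>0$. No desingularizing function has this property.
\end{example}

A semialgebraic function of finitely many variables has a \L{}ojasiewicz exponent. The next example shows that the two-sided inequality \eqref{eq:KL} requires more general functions $\varphi$, even for semialgebraic data.

\begin{example}\label{ex:flat}
Let $\Omega=(-1,1)\times(0,1)$, $\Omega_+=(0,1)^2$ and $\Omega_-=\Omega\setminus\Omega_+$. For $0\le u\le1$, put
\[
  J(u)=\int_{\Omega_+}x_1x_2\,u\dd x-\frac12\Bigl(\int_{\Omega_-}u\dd x\Bigr)\Bigl(\int_{\Omega_+}u\dd x\Bigr)^2 .
\]
For $\tau\in(0,1)$, the set $E_\tau=\{x\in\Omega_+:x_1x_2<\tau\}$ has measure $m_\tau=\tau(1-\log\tau)$. Moreover, $\int_{E_\tau}x_1x_2\dd x=\tau^2/4-(\tau^2/2)\log\tau$. Let $u_\tau=\chi_{E_\tau}+(\tau/m_\tau)\chi_{\Omega_-}$. Then $u_\tau\to0$ in $L^1$ and $J(u_\tau)=-\tau^2/4$. The gradient at $u_\tau$ equals $x_1x_2-\tau$ on $\Omega_+$ and $-m_\tau^2/2$ on $\Omega_-$. By \eqref{eq:slope},
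\[
  \sigma_J(u_\tau)\le\tfrac12m_\tau^2=2(1-\log\tau)^2\abs{J(u_\tau)} .
\]
Thus $\abs{J(u)-J(0)}^\theta\le C\sigma_J(u)$ fails near $0$ for all $\theta<1$ and $C>0$.
\end{example}

Finally, neither of the two main hypotheses of Theorem~\ref{thm:KL} can simply be dropped.

\begin{example}\label{ex:necessary}
Let $\Omega=(0,1)$.
\begin{enumerate}
\item \emph{Infinitely many observations.} Let $J(u)=\frac12\norm{y_u}_{L^2(\Omega)}^2$ for $\abs u\le1$, where $-y_u''=u$ and $y_u(0)=y_u(1)=0$. Fix $\varepsilon\in(0,1)$. For $u=s\sin(j\pi x)$ with $s\in[\varepsilon/4,\varepsilon]$ and an integer $j\ge1$, we have $\norm u_1\le\varepsilon$,
\[
  J(u)=\frac{s^2}{4(j\pi)^4}\qquad\text{and}\qquad\sigma_J(u)\le\frac{s}{(j\pi)^4}\le\frac{16}\varepsilon J(u).
\]
These controls attain every sufficiently small positive value of $J$. A \KL{} inequality on the ball of radius $\varepsilon$ around $0$ would force $\varphi'(r)\ge\varepsilon/(16r)$ for small $r$, which is impossible.
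\item \emph{Smooth kernels.} Let $\gamma(x)=\delta e^{-1/x}\sin(1/x)$, with $\delta>0$ so small that $\abs{\gamma''}<1$ on $\Omega$. For $0\le u\le1$, put
\[
  J(u)=\int_0^1(x+\gamma'(x))\,u\dd x-\frac12\Bigl(\int_0^1u\dd x\Bigr)^2 .
\]
The gradient at $\chi_{(0,\tau)}$ is the increasing function $x+\gamma'(x)-\tau$. Hence this control is stationary whenever $\gamma'(\tau)=0$, and its value is $\gamma(\tau)$. So $J$ has infinitely many nonzero critical values accumulating at $0$, and \eqref{eq:KL} fails for $\bar r=0$.
\end{enumerate}
\end{example}

\end{document}
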